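\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp sample complexity of the Gauss-Newton method for phaseless recovery without re-sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Xu proved that the Gauss-Newton method converges quadratically to a real $n$-dimensional signal when every step receives $O(n\log n)$ fresh complex Gaussian phaseless measurements. We show that a single set of $O(n\sqrt{\log n})$ measurements, used for the initialization and for all steps, is enough. For real and for complex signals, the relative error after $k$ steps is then at most $2^{-2^k}$. The order $n\sqrt{\log n}$ is sharp for this algorithm: for a real signal and a small multiple of that many measurements, the error is still at least $n^{-1/8}$ after $(\log n)^{1/6}$ steps. If the same update alternates between two fixed halves of the data, then the optimal number $O(n)$ of measurements gives accuracy $\epsilon$ in $O(\log\log\frac1\epsilon)$ steps. All constants are independent of the dimension.
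\end{abstract}
\begin{IEEEkeywords}
phaseless recovery, Gauss-Newton method, quadratic convergence, sample complexity, leave-one-out analysis.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Phaseless Recovery Problem}
Let $\HH=\R$ or $\C$. In the \emph{phaseless recovery problem} one observes
\begin{equation}\label{eq:model}
y_j=|a_j^*z|^2,\qquad j=1,\ldots,m,
\end{equation}
for known $a_j\in\C^n$ and looks for $z\in\HH^n$ up to a unimodular factor. For Gaussian $a_j$, Wirtinger flow converges linearly from $O(n\log n)$ measurements \cite{WF}, and its truncated version from $O(n)$ measurements \cite{TWF}.

Gao and Xu \cite{GX} combined a spectral initialization with the Gauss-Newton iteration for \eqref{eq:model}. Their main theorem concerns a real unit vector $z$ and a nearby point $x_k$ that is independent of the $a_j$. It states that one step satisfies
\begin{equation}\label{eq:GX}
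\dist(x_{k+1},z)\le\beta\,\dist^2(x_k,z)
\end{equation}
with a constant $\beta$ when $m\ge Cn\log n$. Independence has to be restored by re-sampling, so accuracy $\epsilon$ costs $O(n\log n\log\log\frac1\epsilon)$ measurements.

The work closest to ours is that of Huang \cite{Huang}, who treated complex signals without re-sampling and proved
\[
\dist(x_{k+1},z)\le 2\dist^2(x_k,z)+\epsilon_0\dist(x_k,z)\qquad\text{for } m\ge C\epsilon_0^{-4}n\log^3n .
\]
For a given $m$, the second term makes this a linear rate. For a fixed set of coded diffraction patterns, Huang and Wang \cite{HW} obtained a linear phase followed by a quadratic phase, with $O(\log n+\log\log\frac1\epsilon)$ steps in total. The related method of Luo, Huang, Li and Zhang \cite{RISRO} converges quadratically in a neighbourhood that shrinks with $n$. Wu, Cai, Xu and Yang \cite{WCXY} proved a doubly exponential bound for a Riemannian Gauss-Newton method in matrix sensing, using a restricted isometry property that \eqref{eq:model} lacks. A dimension-free quadratic rate with $m=O(n)$ is known for the prox-linear method of Duchi and Ruan \cite{DR}. Each step of that method is a nonsmooth convex program, whereas a Gauss-Newton step is one linear least squares problem.

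\subsection{Our contribution}
We keep the initialization and the update rule of \cite{GX}, with no damping, weighting or truncation of the update, and prove three results.
\begin{enumerate}
\item If $m\ge Cn\sqrt{\log n}$ and all measurements are used at every stage, then $\dist(x_k,z)\le 2^{-2^k}\|z\|$ for all $k$, for real and complex signals (Theorem \ref{th:main}). Compared with \cite{Huang}, the rate is quadratic from the first step and $\log^3n$ is replaced by $\sqrt{\log n}$. The whole run needs fewer measurements than a single step in \cite{GX}.
\item This conclusion is false for real signals if $m=\lceil\gamma n\sqrt{\log n}\,\rceil$ with a small constant $\gamma$ (Theorem \ref{th:lower}).
\item If the steps alternate between two fixed halves of the measurements, then $m\ge Cn$ suffices, and the error after $k$ passes through the data is at most $2^{-2^k}\|z\|$ (Theorem \ref{th:two} and Corollary \ref{cor:two}).
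\end{enumerate}

The proofs borrow several ideas. Leave-one-out comparisons and their first-order expansions come from \cite{EK}. They were applied to Wirtinger flow in \cite{MWCC} and to the Gauss-Newton method in \cite{Huang}. A few bad measurements are separated from the rest in \cite{HW}. Cycling through fixed blocks was used for alternating minimization in \cite{Zhang}. We also use the small-ball method \cite{KM} and the decomposition of a vector into sorted groups \cite{CRT}. The main new tool is an estimate for the effect of deleting one equation, which loses nothing when $y_j$ is large (Lemma \ref{le:delete}).

\subsection{Notations}
The vectors $a_j$ are i.i.d.\ $\mathcal N(0,I/2)+\mathrm i\,\mathcal N(0,I/2)$, and $A$ has rows $a_j^*$. The signal $z\in\HH^n$ is fixed. Since the algorithms commute with scaling, we take $\|z\|=1$. We put
\[
\alpha=m/n,\qquad \xi=Az,\qquad [m]=\{1,\ldots,m\}.
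\]
The letters $C,c$ denote positive absolute constants, and $s\lesssim t$ means $s\le Ct$. An event holds \emph{with high probability} if its probability is at least $1-Cn^{-10}$. We may therefore assume that $n$ is large.

We regard $\HH^n$ as a real space with $\langle u,v\rangle=\re u^*v$, and $P:\C^n\to\HH^n$ is the orthogonal projection. For $S\subset[m]$, $u_S$ and $A_S$ consist of the entries and rows indexed by $S$. The entrywise product is $u\circ v$, and $|u|^2=\bar u\circ u$. Set
\[
\dist(x,z)=\min_{\omega\in\HH,\,|\omega|=1}\|\omega x-z\|,
\]
and let $\err(x)=\omega x-z$ for a minimizing $\omega$. We call $\err(x)$ an \emph{error vector}. If $z^*x\ne0$, then $\omega=\overline{z^*x}/|z^*x|$. Hence $w\mapsto\err(z+w)$ is $C$-Lipschitz on $\{\|w\|\le1/2\}$, and there
\begin{equation}\label{eq:align}
\err(z+w)=\omega w+(\omega-1)z,\qquad |\omega-1|\le2\|w\|,\qquad \|\err(z+w)\|\le\|w\|.
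\end{equation}

\subsection{Organization}
Section \ref{sec:init} recalls the initialization and states that it is stable under the deletion of measurements. Section \ref{sec:gn} contains the three main results. The theorems are proved in the Appendix.

\section{Initialization}\label{sec:init}

\subsection{Initialization method}
We use the initial guess of Gao and Xu. For real signals, $PY$ below is the real part of $Y$.

\begin{algorithm}[H]
\caption{Initialization \cite{GX}}\label{alg:init}
\textbf{Input:} $A$ and $y$. Compute
\[
\lambda^2=\frac1m\sum_{j}y_j,\qquad \theta_j=\frac12-\exp(-y_j/\lambda^2),\qquad Y=\frac1m\sum_j\theta_ja_ja_j^*,
\]
and a unit eigenvector $v\in\HH^n$ for the largest eigenvalue of $PY$ on $\HH^n$.\\
\textbf{Output:} $x_0=\lambda v$.
\end{algorithm}

\subsection{The performance of Algorithm \ref{alg:init}}
For $J\subset[m]$, let $\lambda_J$, $Y^{(J)}$, $v^{(J)}$ and $x_0^{(J)}$ be obtained by omitting the terms $j\in J$ from both sums, keeping the factor $1/m$. They are independent of $A_J$. We write $(l)$ for $(\{l\})$. The first assertion below is a quantitative form of \cite[Theorem II.1]{GX}.

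\begin{theorem}\label{th:init}
Let $m\ge Cn$. With high probability, $\dist(x_0,z)\lesssim\sqrt{n/m}$. If moreover $m\le n^2$, then with high probability
\[
\|\err(x_0)-\err(x_0^{(J)})\|\lesssim\frac{\sqrt{|J|\,n\log n}}{m}\qquad\text{for all $J$ with } |J|\le\log n .
\]
\end{theorem}

\section{Gauss-Newton Method}\label{sec:gn}

\subsection{Gauss-Newton iteration}
For $x\in\HH^n$ define the real-linear map $B_x:\HH^n\to\R^m$ by
\[
(B_xv)_j=\re\big(\overline{a_j^*x}\;a_j^*v\big).
\]
Note that $B_xv=B_vx$, and that $2B_x$ is the Jacobian of $x\mapsto|Ax|^2$. The Gauss-Newton map is
\begin{equation}\label{eq:G}
G(x)=x-\tfrac12B_x^\dagger\big(|Ax|^2-y\big),
\end{equation}
where $\dagger$ is the Moore-Penrose pseudoinverse. For $\HH=\R$ this is the update analysed in \cite{GX}. For $\HH=\C$ it is the minimal-norm update proposed there.

\subsection{Gauss-Newton Method without Re-sampling}

\begin{algorithm}[H]
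\caption{Gauss-Newton method without re-sampling}\label{alg:gn}
\textbf{Input:} $A$, $y$ and a number of steps $T$.\\
1: Compute $x_0$ by Algorithm \ref{alg:init}.\\
2: For $k=0,\ldots,T-1$, set $x_{k+1}=G(x_k)$.\\
\textbf{Output:} $x_T$.
\end{algorithm}

\subsubsection{Convergence property}
The main theorem covers both a fixed starting point and the one computed from the data.

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $\HH=\R$ or $\C$, $m\ge C_0n$ and $x_{k+1}=G(x_k)$. Suppose that either
\begin{itemize}
\item[(a)] $x_0\in\HH^n$ is fixed and $\rho=C_0\big(1+\sqrt{n\log n/m}\,\big)\dist(x_0,z)$, or
\item[(b)] $x_0$ is the output of Algorithm \ref{alg:init} and $\rho=C_0\big(\sqrt{n/m}+n\sqrt{\log n}/m\big)$.
\end{itemize}
If $\rho\le1/2$, then with high probability, simultaneously for all $k\ge0$,
\begin{equation}\label{eq:main}
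\dist(x_{k+1},z)\le\rho^{2^k}\dist(x_k,z)\qquad\text{and}\qquad\dist(x_k,z)\le\rho^{2^k}.
\end{equation}
\end{theorem}

\begin{remark}
For $m\ge n\log n$, case (a) gives $\dist(x_k,z)\le\beta^{2^k-1}\dist^{2^k}(x_0,z)$ with $\beta=2C_0$. Up to the value of $\beta$, this is the bound obtained in \cite{GX} by iterating \eqref{eq:GX} with fresh measurements. The convergence in \eqref{eq:main} is R-quadratic. We do not claim that \eqref{eq:GX} itself holds at every step with an absolute $\beta$.
\end{remark}

\begin{corollary}\label{cor:main}
Let $m\ge Cn\sqrt{\log n}$. With high probability, for every $\epsilon\in(0,1/2)$, Algorithm \ref{alg:gn} with $T=\lceil\log_2\log_2\frac1\epsilon\rceil$ returns $x_T$ with $\dist(x_T,z)\le\epsilon$.
\end{corollary}
\begin{IEEEproof}
For large $C$ we have $\rho\le1/2$ in case (b), and $2^{-2^T}\le\epsilon$.
\end{IEEEproof}

\subsubsection{Sharpness of the number of measurements}
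In the setting of Corollary \ref{cor:main}, accuracy $1/n$ takes $\lceil\log_2\log_2n\rceil$ steps. Reducing the constant $C$ changes this completely.

\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma_0>0$ with the following property. Let $\HH=\R$, fix $\gamma\in(0,\gamma_0]$, and let $m=\lceil\gamma n\sqrt{\log n}\,\rceil$. With probability tending to one as $n\to\infty$, the iterates of Algorithm \ref{alg:gn} satisfy
\[
\dist(x_k,z)\ge n^{-1/8}\qquad\text{for all } 0\le k\le(\log n)^{1/6}.
\]
\end{theorem}

\begin{remark}
The proof identifies the obstruction. Suppose that $|a_j^*z|$ is a large multiple of $\sqrt\alpha$ and $a_j^*x_0\approx-a_j^*z$. Then the $j$-th equation is nearly satisfied with the wrong sign, and it has enough weight to keep that sign for many steps. Since $\dist(x_0,z)$ has order $\alpha^{-1/2}$, this configuration has probability $\exp(-\Theta(\alpha^2))$, which equals $1/m$ when $\alpha$ has order $\sqrt{\log n}$. Theorem \ref{th:lower} concerns the rate only. We do not know whether Algorithm \ref{alg:gn} eventually converges when $m=O(n)$.
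\end{remark}

\subsection{Gauss-Newton Method with Two Fixed Blocks}
The obstruction disappears if no equation is used in two consecutive steps. Fix two disjoint sets of $\lfloor m/2\rfloor$ equations, and let $G_1,G_2$ be the maps \eqref{eq:G} formed from them.

\begin{algorithm}[H]
\caption{Gauss-Newton method with two fixed blocks}\label{alg:two}
\textbf{Input:} $A$, $y$ and a number of passes $T$.\\
1: Compute $x_0$ by Algorithm \ref{alg:init} from all measurements.\\
2: For $k=0,\ldots,T-1$, set $x_{k+1}=G_2(G_1(x_k))$.\\
\textbf{Output:} $x_T$.
\end{algorithm}

In the next theorem the point $x$ may depend on the measurements in any way.

\begin{theorem}\label{th:two}
Let $\HH=\R$ or $\C$ and $m\ge Cn$. With high probability, every $x\in\HH^n$ with $0<\dist(x,z)\le(n/m)^{1/4}$ satisfies
\[
\dist\big(G_2(G_1(x)),z\big)\le\beta\,\dist^2(x,z)\,\log^2\frac1{\dist(x,z)},
\]
where $\beta\ge1$ is an absolute constant.
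\end{theorem}

\begin{corollary}\label{cor:two}
Let $m\ge Cn$. With high probability, the iterates of Algorithm \ref{alg:two} satisfy $\dist(x_k,z)\le2^{-2^k}$ for all $k$. Accuracy $\epsilon\in(0,1/2)$ therefore takes $2\lceil\log_2\log_2\frac1\epsilon\rceil$ linear least squares problems.
\end{corollary}
\begin{IEEEproof}
Let $\epsilon_k=\dist(x_k,z)$ and $\psi(t)=4\beta t\log^2(1/t)$, with $\psi(0)=0$. This function increases on $[0,e^{-2}]$. For large $C$, Theorem \ref{th:init} gives $\epsilon_0\le(n/m)^{1/4}\le e^{-2}$ and $\psi(\epsilon_0)\le1/2$. If $\epsilon_k=0$ the iteration is stationary. If $0<\epsilon_k\le\epsilon_0$, Theorem \ref{th:two} gives $\epsilon_{k+1}\le t:=\epsilon_k\psi(\epsilon_k)/4$, where $\epsilon_k^2\le t\le\epsilon_k$. Thus
\[
\psi(\epsilon_{k+1})\le\psi(t)\le16\beta t\log^2(1/\epsilon_k)=\psi(\epsilon_k)^2 .
\]
By induction, $\epsilon_k\le\psi(\epsilon_k)\le2^{-2^k}$.
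\end{IEEEproof}

\section{Appendix}

\subsection{Proof of Theorem \ref{th:init}}
Besides Bernstein's inequality and Gaussian concentration for Lipschitz functions, the Appendix uses the following standard results \cite{Ver,BLM}.
\begin{itemize}
\item A real standard Gaussian $p\times p'$ matrix $F$ satisfies $\sqrt p-\sqrt{p'}-t\le\|Fv\|\le\sqrt p+\sqrt{p'}+t$ for all unit $v$, with probability at least $1-2e^{-t^2/2}$.
\item On a class of sets of VC dimension $d$, the empirical measure of $m$ samples is uniformly within $C\sqrt{d/m}+t$ of the true measure, with probability at least $1-e^{-2mt^2}$. Sets defined by a bounded number of polynomial inequalities of bounded degree in $p$ real parameters form a class with $d\lesssim p$ \cite{GJ}.
\item (Hanson-Wright) For a standard Gaussian $g\in\R^p$, $|g^\top Fg-\tr F|\lesssim\|F\|(\sqrt{pt}+t)$ with probability at least $1-2e^{-t}$.
\item (Efron-Stein) If $f$ is a function of independent variables and $f^{(l)}$ is a function of all but the $l$-th, then $\operatorname{Var}f\le\sum_l\E(f-f^{(l)})^2$.
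\end{itemize}
Let $B_x^{(l)}$ and $G^{(l)}$ denote $B_x$ and $G$ with the $l$-th equation deleted. Let $W_S=\{PA_S^*\zeta:\zeta\in\C^S\}$, a real space of dimension at most $2|S|$.

\begin{lemma}\label{le:events}
Let $m\ge Cn$. With high probability the following hold.
\begin{itemize}
\item[(a)] For every $S$ with $|S|=s\ge1$, $\|A_S\|^2\lesssim n+s\log(em/s)$ and $\|\xi_S\|^2\lesssim s\log(em/s)$. Moreover, $\sum_j\exp(c|\xi_j|^2)\lesssim m$.
\item[(b)] For all $l$ and all $x,v\in\HH^n$ with $\|x\|\ge1/2$, $\ \|v\|\lesssim\|B_x^{(l)}v\|/\sqrt m+|\im x^*v|$.
\item[(c)] If $|S|\log(em/|S|)\le n/32$, every $\zeta\in\C^S$ equals $A_Sv$ for some $v\in W_S$ with $\|v\|\lesssim\|\zeta\|/\sqrt n$.
\item[(d)] For all $l$ and $v\in W_{\{l\}}$, $\ \sum_{j\ne l}|a_j^*v|^4\lesssim m\|v\|^4$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Apply the Gaussian matrix bound to the real and imaginary parts of $A_S$ and $\xi_S$, with $t^2=24s\log(em/s)$. There are at most $(em/s)^s$ sets of size $s$, and $\sum_s(em/s)^{-11s}\le m^{-10}$. It follows that the $j$-th largest entry of $|\xi|^2$ is $\lesssim\log(em/j)$, which gives the last assertion.

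(b) Let $x,v$ be unit vectors with $t=x^*v\in\R$. Then $(B_xv)_j=\frac12a_j^*(xv^*+vx^*)a_j$ has the law of $\frac{1+t}2E_1-\frac{1-t}2E_2$, where $E_1,E_2$ are independent standard exponential variables. Its density is at most $2$, so its modulus exceeds $1/16$ with probability at least $3/4$. By the VC bound, with probability $1-e^{-cm}$ this happens for at least $m/2$ indices $j$, for all such pairs at once. This proves (b) when $\im x^*v=0$. In general, subtract from $v$ its projection on $\mathrm ix$, which $B_x$ annihilates.

(c) The map $\zeta\mapsto\sqrt2\re(A_S^*\zeta)$ is given by a real standard Gaussian $n\times2|S|$ matrix. Take $t=\sqrt n/2$ and a union bound over at most $ne^{n/32}$ sets. We get $\|PA_S^*\zeta\|\ge c\sqrt n\|\zeta\|$. Since $PA_S^*$ is the adjoint of $A_S:\HH^n\to\C^S$, the claim follows.

(d) Condition on $a_l$ and choose an orthonormal basis of $W_{\{l\}}$. For each basis vector the bound holds with probability $1-e^{-c\sqrt m}$, by Gaussian concentration of the $\ell_4$ norm.
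\end{IEEEproof}

From now on we work on this event. In particular $\|A\|\lesssim\sqrt m$ and $\|\xi\|_4\lesssim m^{1/4}$. If $m\le n^2$, then also $\|a_j\|\lesssim\sqrt n$ and $y_j\lesssim\log n$.

\begin{IEEEproof}[Proof of Theorem \ref{th:init}]
Let $Y_1$ be $Y$ with $\lambda$ replaced by $1$, so that $\E Y_1=zz^*/4$. The weights are bounded. Bernstein's inequality and a net of the sphere therefore give $\|Y_1-zz^*/4\|+|\lambda^2-1|\lesssim\alpha^{-1/2}$ with high probability. For $s,s'\ge1/2$ we have $\sup_{t\ge0}|e^{-t/s}-e^{-t/s'}|\lesssim|s-s'|$. Hence $\|PY-zz^*/4\|\lesssim\alpha^{-1/2}$ on $\HH^n$, and the first assertion follows from the spectral gap of $zz^*/4$.

Now let $m\le n^2$ and $|J|\le\log n$. Then $\|A_J\|\lesssim\sqrt n$ and $|\lambda^2-\lambda_J^2|\lesssim|J|\log n/m$, so
\begin{equation}\label{eq:YJ}
Y=Y^{(J)}+\frac1m\sum_{j\in J}\theta_ja_ja_j^*+E_J,\qquad\|E_J\|\lesssim\frac{|J|\log n}m .
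\end{equation}
Thus $PY^{(J)}$ is also within $C\alpha^{-1/2}$ of $zz^*/4$. Both matrices have largest eigenvalue at least $3/16$ and all other eigenvalues at most $1/16$. By independence, $\PP(\|A_Jv^{(J)}\|^2>t)\le2^{|J|}e^{-t/2}$. A union bound gives $\|A_Jv^{(J)}\|^2\le40|J|\log n$ for all $J$, with high probability. The component of $v^{(J)}$ orthogonal to $\HH v$ therefore has norm at most
\[
8\|(Y-Y^{(J)})v^{(J)}\|\lesssim\sqrt{|J|\,n\log n}/m .
\]
The bound on $\lambda^2-\lambda_J^2$ and the Lipschitz property of $\err$ complete the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
For $U\subset[m]$ put
\[
N_U(h)=\|h\|+\|(Ah)_U\|_\infty/\sqrt\alpha,\qquad N=N_{[m]} .
\]

\begin{lemma}\label{le:product}
For all $U\subset[m]$, $\phi\in\R^m$ and $h,v\in\C^n$,
\begin{align}
\sum_{j\in U}|\phi_j||a_j^*v|^2&\lesssim\big(n\|\phi_U\|_\infty+\sqrt m\|\phi_U\|\big)\|v\|^2,\label{eq:weighted}\\
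\|(Ah\circ Av)_U\|&\lesssim\sqrt m\,N_U(h)\|v\|.\label{eq:product}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\|v\|=1$, and label $U$ as $1,2,\ldots$ so that $|\phi_j|$ decreases. Lemma \ref{le:events}(a) gives $\sum_{j\le s}|a_j^*v|^2\lesssim n+\sum_{j\le s}\log(em/j)$ for every $s$. Summation by parts bounds the left side of \eqref{eq:weighted} by a constant times $n|\phi_1|+\sum_{j\in U}|\phi_j|\log(em/j)$. Now use Cauchy-Schwarz and $\sum_{j\le m}\log^2(em/j)\lesssim m$.

Let $t=\max_{\|v\|=1}\|(Ah\circ Av)_U\|/\sqrt m$ and $\phi=|Ah|^2$. Then $\|\phi_U\|\le\sqrt m\,t\|h\|$. So \eqref{eq:weighted} gives $t^2\lesssim\|(Ah)_U\|_\infty^2/\alpha+t\|h\|$, which implies \eqref{eq:product}.
\end{IEEEproof}

With an error vector $h$ we associate
\begin{equation}\label{eq:qwr}
x=z+h,\qquad q=\tfrac12|Ah|^2,\qquad w=G(x)-z,\qquad r=q-B_xw .
\end{equation}
The map $G$ commutes with unimodular scalars in $\HH$. So if an iterate has error vector $h$, the next one has error vector $\err(z+w)$.

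\begin{lemma}\label{le:step}
If $\|h\|\le1/2$, then $\|B_x^\dagger\|\lesssim m^{-1/2}$ and
\[
w=B_x^\dagger q,\qquad\im x^*w=0,\qquad B_x^\top r=0,\qquad\|w\|+\frac{\|r\|}{\sqrt m}\lesssim\frac{\|q\|}{\sqrt m}\lesssim N(h)\|h\| .
\]
The same holds for $G^{(l)}$, with the $l$-th entries of $q$ and $r$ deleted.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{le:events}(b), the orthogonal complement of $\ker B_x$ is $\{v:\im x^*v=0\}$, and $\|B_x^\dagger\|\lesssim m^{-1/2}$. This space contains $h$, because $z^*x$ is real. Since $|Ax|^2-y=2B_xh-2q$, we get $G(x)=x-h+B_x^\dagger q$. Thus $r$ is the projection of $q$ on $\ker B_x^\top$. The last inequality is \eqref{eq:product}.
\end{IEEEproof}

The next lemma compares a step of $G$ with a step of $G^{(l)}$. Its essential feature is that $|a_l^*w'|$ is not multiplied by $|a_l^*x|$, which can be much larger than $\sqrt\alpha$.

\begin{lemma}\label{le:delete}
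Let $m\le n^2$, and let $I=[m]\setminus\{l\}$ be the disjoint union of $U$ and $S$. Let $h,h'$ be error vectors of norm at most $1/2$ with $\|(Ah')_I\|_4\le m^{1/4}$. Define $x,q,w,r$ by \eqref{eq:qwr}, and put $d=h-h'$ and $w'=G^{(l)}(z+h')-z$. Then
\begin{equation}\label{eq:delete}
Z_l:=\frac{\sqrt m\|w-w'\|}\alpha+\frac{|a_l^*w|}{\sqrt\alpha}+\frac{|r_l|}\alpha
\ \lesssim\ \Gamma\,\frac{\sqrt m\|d\|}\alpha+\Xi\,\|(Ad)_S\|+\frac{|a_l^*w'|}{\sqrt\alpha}+\kappa_l,
\end{equation}
where
\begin{align*}
\Gamma&=N_U(h)+N_U(h')+N_U(w)+\|r_U\|_\infty/\alpha+\|r\|/\sqrt m,\\
\Xi&=\max_{j\in S}\big(|a_j^*h|+|a_j^*h'|+|a_j^*w|+|r_j|\big)\quad(\Xi=0\text{ if }S=\emptyset),\\
\kappa_l&=\min_{\zeta\in\C}\Big(|\zeta|/\sqrt\alpha+\big|q_l-\re(\overline{a_l^*x}\,\zeta)\big|/\alpha\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $b$ be $\alpha$ times the right side of \eqref{eq:delete}. Let $\zeta$ attain the minimum, and put $\varrho=q_l-\re(\overline{a_l^*x}\,\zeta)$, so that $|\varrho|\le b$. Write $x'=z+h'$ and $r'=\frac12|Ah'|^2-B_{x'}w'$.

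By Lemma \ref{le:events}(c) there is $v\in W_{\{l\}}$ with $a_l^*v=a_l^*w'-\zeta$ and $\sqrt m\|v\|\lesssim\sqrt\alpha(|a_l^*w'|+|\zeta|)\le b$. By Lemma \ref{le:events}(d),
\[
\|(B_{x'}v)_I\|\le\|(Ax')_I\|_4\|(Av)_I\|_4\lesssim b .
\]
Put $u=w-w'+v$. Then $(B_xu)_l=\varrho-r_l$, and
\[
r-r'=g-B_{x'}u,\qquad g=\tfrac12B_{h+h'}d-B_wd+B_{x'}v .
\]
Write $\langle\cdot,\cdot\rangle_I$ for the inner product over $I$. The normal equations of the two steps give $\langle r',B_{x'}u\rangle_I=0$ and $\langle r,B_xu\rangle_I=-r_l(\varrho-r_l)$. Since $B_{x'}=B_x-B_d$, we obtain
\[
X^2:=\|(B_{x'}u)_I\|^2+r_l^2=\langle g,B_{x'}u\rangle_I+\langle r,B_du\rangle_I+r_l\varrho .
\]
Using \eqref{eq:product} on $U$ and the definition of $\Xi$ on $S$, we have $\|g_I\|\lesssim b$. By Cauchy-Schwarz and \eqref{eq:weighted},
\[
|\langle r,B_du\rangle_I|\lesssim m\Gamma\|d\|\|u\|+\Xi\|(Ad)_S\|\|Au\|\lesssim b\sqrt m\|u\| .
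\]
Next, $\im x^*w=\im x'^*w'=0$ implies $|\im x'^*u|\le\|d\|\|w\|+2\|v\|\lesssim b/\sqrt m$. So Lemma \ref{le:events}(b) gives $\sqrt m\|u\|\lesssim X+b$. Altogether $X^2\lesssim b(X+b)$, that is, $X\lesssim b$. Hence $\sqrt m\|w-w'\|+|r_l|\lesssim b$. Finally, $|a_l^*w|\le|a_l^*w'|+C\sqrt n\|w-w'\|$ and $\sqrt{n/\alpha}=\sqrt m/\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $h_k=\err(x_k)$. We construct numbers $\mu_k\ge\|h_k\|$ and an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:rec}
\mu_k\le1/C_1\quad\Longrightarrow\quad\|h_{k+1}\|\le C_1\mu_k\|h_k\|\ \text{ and }\ \mu_{k+1}\le C_1\mu_k^2,
\end{equation}
and such that $C_1\mu_0\le\rho$ when $C_0$ is large. Induction then gives $C_1\mu_k\le\rho^{2^k}$, which proves \eqref{eq:main}.

If $m>n^2$, then $\|a_j\|^2\lesssim n+\log m\lesssim\alpha$, so $N(h)\lesssim\|h\|$ for all $h$. By Lemma \ref{le:step} and Theorem \ref{th:init} we can take $\mu_k=\|h_k\|$.

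Let $m\le n^2$. Put $h_0^{(l)}=h_0$ in case (a) and $h_0^{(l)}=\err(x_0^{(l)})$ in case (b), and define
\[
w_k^{(l)}=G^{(l)}(z+h_k^{(l)})-z,\qquad h_{k+1}^{(l)}=\err(z+w_k^{(l)}).
\]
These vectors are independent of $a_l$. Let $L_k=2^{k+2}\sqrt{\log n}$. Since $\sum_k2me^{-L_k^2}\lesssim n^{-14}$, with high probability
\begin{equation}\label{eq:loo}
|a_l^*h_k^{(l)}|\le L_k\|h_k^{(l)}\|,\qquad|a_l^*w_k^{(l)}|\le L_k\|w_k^{(l)}\|\qquad\text{for all }k,l .
\end{equation}
Set $\epsilon_k=\max(\|h_k\|,\max_l\|h_k^{(l)}\|)$ and
\[
\mu_k=\Big(1+\frac{L_k}{\sqrt\alpha}\Big)\epsilon_k+\frac{\sqrt m}\alpha\max_l\|h_k-h_k^{(l)}\| .
\]
In case (a), $\mu_0\lesssim\rho/C_0$ directly. In case (b), Theorem \ref{th:init} gives $\mu_0\lesssim\alpha^{-1/2}+\sqrt{\log n}/\alpha=\rho/C_0$.

Suppose that $\mu=\mu_k$ is below a small absolute constant, and let $q,w,r$ belong to $h_k$. By \eqref{eq:loo}, $|a_j^*h_k|\le L_k\epsilon_k+C\sqrt n\|h_k-h_k^{(j)}\|$. Hence $N(h_k)\lesssim\mu$, and then also $N(h_k^{(l)})\lesssim\mu$. In particular $\|Ah_k^{(l)}\|_4\le m^{1/4}$ by \eqref{eq:product}. Lemma \ref{le:step} gives
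\[
\|w\|+\|r\|/\sqrt m\lesssim\mu\|h_k\|,\qquad\|w_k^{(l)}\|\lesssim\mu\epsilon_k .
\]
This proves the first inequality in \eqref{eq:rec}. It also gives $(1+L_{k+1}/\sqrt\alpha)\epsilon_{k+1}\lesssim\mu^2$ and $|a_l^*w_k^{(l)}|/\sqrt\alpha\lesssim\mu^2$.

Apply Lemma \ref{le:delete} to $h_k$ and $h_k^{(l)}$ with $S=\emptyset$, and let $Z=\max_lZ_l$. By the definition of $Z_l$ we have $\Gamma\lesssim\mu+Z$. The choice $\zeta=0$ gives $\kappa_l\le q_l/\alpha\lesssim\mu^2$. Therefore $Z\lesssim(\mu+Z)\mu$. As $\mu$ is small, $Z\lesssim\mu^2$. By the Lipschitz property of $\err$, $\sqrt m\|h_{k+1}-h_{k+1}^{(l)}\|/\alpha\lesssim Z$. This completes the proof of \eqref{eq:rec}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:lower}}
Here $\alpha\sim\gamma\sqrt{\log n}$. Absolute constants do not depend on $\gamma$, and $o(1)$ refers to $n\to\infty$ with $\gamma$ fixed. Put
\[
T=\lfloor(\log n)^{1/6}\rfloor,\qquad K=\exp(T^{5/2}).
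\]
For large $n$ we have $\log n\le e^T$ and $e^{O(T^2)}\le K$. Also $e^{O(T^5)}=n^{o(1)}$.

We use the sequences $h_k,h_k^{(l)}$ of case (b) above. Signs are chosen so that $x_k=z+h_k$, and $x_k^{(l)}=z+h_k^{(l)}$. Since $\HH=\R$, we have $\err(z+w)=w$ for $\|w\|\le1/2$. Write
\[
d_k^l=h_k-h_k^{(l)},\qquad D_k^l=\frac{\sqrt m\|d_k^l\|}\alpha,\qquad b_k^l=D_k^l+\frac{|a_l^*h_k|}{\sqrt\alpha},\qquad\delta_k=\max_l\max_{j\ne l}|a_j^*d_k^l| .
\]
When $l$ is fixed we put $p_k=a_l^*x_k$ and $p_{-1}=p_0$. In this subsection $Y$ and $Y^{(l)}$ denote the real parts of these matrices, and $\eta,\eta'$ are their largest eigenvalues.

The normal equations of $G^{(l)}$ read $\Psi_l(h,w)=0$, where
\[
\Psi_l(h,w)=\frac1m\sum_{j\ne l}\Big(\tfrac12|a_j^*h|^2-(B_{z+h}w)_j\Big)\re\big(a_ja_j^*(z+h)\big).
\]
Let $Q_k=\partial_h\Psi_l$ and $M_k=-\partial_w\Psi_l$, both evaluated at $(h_k^{(l)},h_{k+1}^{(l)})$. Define
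\[
F_{0,-1}=(\eta'I_n-Y^{(l)})^\dagger,\qquad F_{k+1,k}=M_k^\dagger,\qquad F_{k+1,i}=M_k^\dagger Q_kF_{k,i}\quad(-1\le i<k).
\]
All these matrices are real and independent of $a_l$. We first need finer information on the initial guess.

\begin{lemma}\label{le:start}
Let $S=\{j:|a_j^*h_0|>\gamma^3\sqrt\alpha\}$, and let $\Pi$ be the projection on $z^\perp$. For large $n$:
\begin{itemize}
\item[(a)] With high probability $|S|\le n^{1-\nu}$, where $\nu=c\gamma^8$.
\item[(b)] With high probability, for all $l$, $\|F_{0,-1}\|\le8$ and $d_0^l=\frac{\theta_l}mF_{0,-1}\re(a_lp_0)+O(\log n/m)$.
\item[(c)] For each $l$, with probability at least $1/2$, $\|\Pi h_0^{(l)}\|\ge c/\sqrt\alpha$ and $\|h_0^{(l)}\|\le1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E_0$ be the event used in the proof of Theorem \ref{th:init}.

(a) Fix an integer $s$ and a set $J$ of size $s$, and let $g=\err(x_0^{(J)})$. On $\mathcal E_0$ we have $\|g\|\lesssim\alpha^{-1/2}$ and $|a_j^*(h_0-g)|\lesssim\sqrt s/\gamma=o(\sqrt\alpha)$. So $J\subset S$ forces $|a_j^*g|\ge c\gamma^3\alpha\|g\|>0$ for all $j\in J$. As $g$ is independent of $A_J$, this has probability at most $n^{-2\nu s}$. Hence $\E\big[\binom{|S|}s1_{\mathcal E_0}\big]\le m^sn^{-2\nu s}$. By Markov's inequality, $\PP(\mathcal E_0,\ |S|>n^{1-\nu})\le(s\alpha)^sn^{-\nu s}$. Take $s=\lceil11/\nu\rceil$.

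(b) Let $v'=v^{(l)}$. On $\mathcal E_0$ we have $\|v-v'\|\lesssim\sqrt{n\log n}/m$ and $|a_l^*v|+|a_l^*v'|\lesssim\sqrt{\log n}$, and the spectral gap gives $\|F_{0,-1}\|\le8$. By \eqref{eq:YJ},
\[
(\eta I_n-Y^{(l)})v=\frac{\theta_l}m\re(a_la_l^*v)+O(\log n/m).
\]
The inner product with $v'$ gives $|\eta-\eta'|\lesssim\log n/m$, so we may replace $\eta$ by $\eta'$. Applying $F_{0,-1}$ then turns the left side into $v-\langle v,v'\rangle v'$. Multiply by $\lambda$, and note that $1-\langle v,v'\rangle$ and $\lambda-\lambda_{\{l\}}$ are $O(\log n/m)$.

(c) Given $\xi$, the vector $\Pi Yz=\frac1m\sum_j\theta_j\re(\xi_j\Pi a_j)$ is centered Gaussian with covariance $(2m^2)^{-1}\sum_j\theta_j^2y_j\,\Pi$. With probability $1-o(1)$, $\lambda^2\le2$ and at least $cm$ of the $y_j$ exceed $4$, so that $\sum_j\theta_j^2y_j\ge cm$. Thus $\|\Pi Yz\|\ge c/\sqrt\alpha$ with probability $1-o(1)$. The eigenvalue equation gives $\langle v,z\rangle\Pi Yz=(\eta I_n-\Pi Y)\Pi v$, so $\|\Pi v\|\ge c\|\Pi Yz\|$ on $\mathcal E_0$. Finally, $\|d_0^l\|=o(\alpha^{-1/2})$ on $\mathcal E_0$.
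\end{IEEEproof}

Let $\mathcal E$ be the intersection of $\mathcal E_0$, the events in Lemma \ref{le:start}(a),(b), and the following bounds:
\begin{align}
|a_l^*h_k^{(l)}|&\le4\sqrt{\log n}\,\|h_k^{(l)}\|,\label{eq:g1}\\
|g^*F\re(a_l\zeta)|&\lesssim\sqrt{\log n}\,\|g\|\|F\||\zeta|,\label{eq:g2}\\
\big|a_l^*F\re(a_l\zeta)-\tfrac12\zeta\tr F\big|&\lesssim\sqrt{n\log n}\,\|F\||\zeta|.\label{eq:g3}
\end{align}
They are required for all $l$, $k\le T$, $F=F_{k,i}$, $g\in\{a_j:j\ne l\}\cup\{h_k^{(l)}\}$ and $\zeta\in\C$. It suffices to check $\zeta=1$ and $\zeta=\mathrm i$. Conditioning on the rows other than $l$ and using Gaussian tails and the Hanson-Wright inequality, we see that $\mathcal E$ holds with high probability.

The next lemma describes how one equation acts on the iterates.

\begin{lemma}\label{le:response}
Let $\gamma_0$ be small and $n$ large. On $\mathcal E$, for all $l$ and $k\le T$, we have $\|h_k\|+\|h_k^{(l)}\|=o(1)$, $|p_k|\le e^{O(T)}$, and
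\begin{equation}\label{eq:response}
d_k^l=\frac1m\sum_{i=-1}^{k-1}t_iF_{k,i}\re(a_lp_i)+O(n^{-1+o(1)}).
\end{equation}
Here the $t_i$ are real, $t_{-1}=\theta_l$, and $|t_i|+\|F_{k,i}\|\le e^{O(T^2)}$. Moreover, if $k<T$ and $r,\kappa_l$ belong to $h_k$, then
\begin{equation}\label{eq:row}
D_{k+1}^l+|r_l|/\alpha\le\tfrac12D_k^l+1+C\kappa_l .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We prove the assertions by induction on $k$, together with
\begin{equation}\label{eq:hyp}
\max_{l\notin S}b_k^l\le\sqrt\gamma,\qquad\max_lb_k^l\le C_2^k\log n,\qquad\delta_k\le K^{k+1}n^{-1/2},
\end{equation}
and $\|h_k\|\le\gamma^2/\sqrt\alpha$ for $k\ge1$. Here $C_2$ is a large absolute constant. For $k=0$, Theorem \ref{th:init} gives $\|h_0\|\lesssim\alpha^{-1/2}$ and $D_0^l=o(1)$. The remaining claims follow from \eqref{eq:g1}, \eqref{eq:g2} and Lemma \ref{le:start}(b). Assume now that everything holds up to some $k<T$.

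\emph{Step 1: the norms.} By \eqref{eq:product} on $S^c$ and \eqref{eq:hyp} on $S$,
\[
\|q\|/\sqrt m\lesssim N_{S^c}(h_k)\|h_k\|+n^{-\nu/2+o(1)}\lesssim\gamma^{5/2}/\sqrt\alpha .
\]
For $k=0$ we used $N_{S^c}(h_0)\le2\gamma^3$. Since $\delta_k$ and $\|d_k^l\|$ are at most $n^{-1/2+o(1)}$, the same bound holds for $h_k^{(l)}$ on the rows $j\ne l$. This verifies the $\ell_4$ hypothesis of Lemma \ref{le:delete}. By Lemma \ref{le:step}, each of $\|h_{k+1}\|$, $\|h_{k+1}^{(l)}\|$ and $\|r\|/\sqrt m$ is at most $\gamma^2/\sqrt\alpha$. Then \eqref{eq:g1} gives $|a_l^*h_{k+1}^{(l)}|\le4\gamma\sqrt\alpha$.

\emph{Step 2: the individual equations.} Apply Lemma \ref{le:delete} with the set $S\setminus\{l\}$. Now $Z_l=b_{k+1}^l+|r_l|/\alpha$. Put $Z=\max_{l\notin S}Z_l$ and $Z^*=\max_lZ_l$. We have $\Gamma\lesssim\sqrt\gamma+Z$, $\Xi\le n^{o(1)}(1+Z^*)$ and $\sqrt{|S|}\,\delta_k\le n^{-\nu/2+o(1)}$. Hence
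\begin{equation}\label{eq:Zl}
Z_l\lesssim(\sqrt\gamma+Z)D_k^l+\gamma+\kappa_l+n^{-\nu/3}Z^* .
\end{equation}
The choice $\zeta=0$ gives $\kappa_l\le q_l/\alpha\le(b_k^l)^2$. We also have $\kappa_l\le b_k^l+\log n$. Indeed, if $|a_l^*h_k|\le2|\xi_l|$, then $q_l/\alpha\le2y_l/\alpha\le\log n$. Otherwise $|p_k|\ge|a_l^*h_k|/2$, and we take $\zeta=q_l/\overline{p_k}$.

Maximizing \eqref{eq:Zl} over all $l$ gives $Z^*\lesssim(1+Z)C_2^k\log n$. Maximizing over $l\notin S$ then gives $Z\lesssim\gamma+\sqrt\gamma Z+o(1)(1+Z)$, so $Z\lesssim\gamma$. This proves the first two bounds of \eqref{eq:hyp} for $k+1$. Inserting these estimates in \eqref{eq:Zl} proves \eqref{eq:row}.

\emph{Step 3: the expansion.} The two sets of normal equations give
\[
\Psi_l(h_k^{(l)},h_{k+1}^{(l)})=0,\qquad\Psi_l(h_k,h_{k+1})=-\frac{r_l}m\re(a_lp_k).
\]
We can write $\Psi_l=\frac1m\re\sum_{j\ne l}a_j\psi_j$. Here $\psi_j$ is a cubic polynomial in the real and imaginary parts of $\xi_j$, $a_j^*h$ and $a_j^*w$, and is affine in those of $a_j^*w$. At both points these arguments are bounded by $e^{O(T)}$, by the second bound in \eqref{eq:hyp}. So $\|Q_k\|\le e^{O(T)}$, and the first-order Taylor remainder of $\psi_j$ is at most
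\[
e^{O(T)}|a_j^*d_k^l|\big(|a_j^*d_k^l|+|a_j^*d_{k+1}^l|\big).
\]
We also have $\|d_k^l\|+\|d_{k+1}^l\|\le e^{O(T)}/\sqrt n$, and $\|M_k^{-1}\|\lesssim1$ by Lemma \ref{le:events}(b). With $t_k=r_l$ it follows that
\[
d_{k+1}^l=M_k^{-1}Q_kd_k^l+\frac{t_k}mM_k^{-1}\re(a_lp_k)+O\big(e^{O(T)}\delta_k/\sqrt n\big).
\]
Iterating from Lemma \ref{le:start}(b) gives \eqref{eq:response} for $k+1$, with remainder at most $e^{O(T^2)}K^{k+1}/n$. Multiply by $a_j^*$, $j\ne l$, and use \eqref{eq:g2}. This yields $\delta_{k+1}\le e^{O(T^2)}K^{k+1}n^{-1/2}\le K^{k+2}n^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: an equation with the wrong sign.} Let $\tau=C_3\sqrt\alpha$, where $C_3$ is a large absolute constant chosen in Step 2. Let $\mathcal A_l$ be the event that
\[
|\re\xi_l-\tau|\le1,\qquad|\re a_l^*x_0^{(l)}+\tau|\le1,
\]
and that the projection of $\im a_l$ on the span of $z,x_0^{(l)},\ldots,x_T^{(l)}$ has norm at most $e^{-T^4}$.

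Condition on the other rows, and assume the event of Lemma \ref{le:start}(c). The first requirement has probability at least $e^{-C\tau^2}$. Given $\re\xi_l$, the second asks that $\re a_l^*\Pi h_0^{(l)}$ lie in an interval of length $2$ inside $[-4\tau,4\tau]$. This variable is Gaussian, independent of $\xi_l$, and has variance in $[c/\alpha,1]$. So the second requirement has probability at least $e^{-C\tau^2\alpha}$. The third involves only $\im a_l$ and has probability at least $(ce^{-T^4}/\sqrt{T+2})^{T+2}=n^{-o(1)}$. If $\gamma_0$ is small in terms of $C_3$, we obtain
\begin{equation}\label{eq:planted}
\PP(\mathcal A_l\cap\mathcal E)\ge n^{-CC_3^2\gamma^2-o(1)}-Cn^{-10}\ge n^{-1/10}.
\end{equation}

\emph{Step 2: the sign persists.} We work on $\mathcal A_l\cap\mathcal E$. By \eqref{eq:response} and \eqref{eq:g3},
\[
p_k=a_l^*x_k^{(l)}+\sum_{i=-1}^{k-1}\frac{t_i\tr F_{k,i}}{2m}\,p_i+O(n^{-1/2+o(1)}).
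\]
The coefficients are real and bounded by $e^{O(T^2)}$. For $k=0$ the only coefficient multiplies $p_{-1}=p_0$ and has modulus at most $2/\alpha$. Taking imaginary parts, we get by induction $|\im p_k|\le K^{k+1}e^{-T^4}\le1$ for all $k\le T$.

We claim that $|p_k+\tau|\le\tau/10$ for all $k\le T$. This holds for $k=0$, since $|a_l^*d_0^l|\lesssim1/\gamma$ and $\tau\to\infty$. Suppose it holds up to $k<T$. At each step $i\le k$ we have $q_l=\frac12|p_i-\xi_l|^2\le\frac92\tau^2$, and the choice $\zeta=q_l/\overline{p_i}$ gives $\kappa_l\le5C_3$. Iterating \eqref{eq:row} from $D_0^l=o(1)$ shows that, at step $k$,
\[
|r_l|\le CC_3\alpha\le\tau^2/100,
\]
provided $C_3$ is large. On the other hand, \eqref{eq:qwr} gives
\[
r_l=\tfrac12\big(|p_k|^2+|\xi_l|^2\big)-\re(\overline{p_k}\,p_{k+1}).
\]
Put $\chi_i=-\re p_i/\tau$. For large $n$ it follows that $|\chi_{k+1}-\frac12(\chi_k+1/\chi_k)|\le0.02$. Since $\chi_k\in[0.9,1.1]$, we get $|\chi_{k+1}-1|\le0.03$, which proves the claim. In particular, $|a_l^*h_k|=|p_k-\xi_l|\ge1$ for all $k\le T$.

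\emph{Step 3: concentration.} Fix $k\le T$, and let $f=\min(\|h_k\|^2,1)$ and $f^{(l)}=\min(\|h_k^{(l)}\|^2,1)$. On $\mathcal E$ we have $\sum_l1_{\mathcal A_l}\le\|Ah_k\|^2\lesssim mf$. So $\E f\ge cn^{-1/10}$ by \eqref{eq:planted}. On $\mathcal E$, \eqref{eq:response} and \eqref{eq:g2} also give
\[
|f-f^{(l)}|\le2|\langle h_k^{(l)},d_k^l\rangle|+\|d_k^l\|^2\le n^{-1+o(1)} .
\]
By the Efron-Stein inequality, $\operatorname{Var}f\le m(n^{-2+o(1)}+Cn^{-10})=n^{-1+o(1)}$. Chebyshev's inequality gives $\PP(f<n^{-1/4})\le n^{-4/5+o(1)}$. A union bound over $k\le T$ finishes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:two}}
In this subsection $m$ is the size of one block and $\alpha=m/n$. The two blocks are $A$ and $\tilde A$, and we assume that both satisfy Lemma \ref{le:events}. For $0<\epsilon\le\alpha^{-1/4}$ put
\[
\Lambda=\log(1/\epsilon),\qquad\sigma=\epsilon^2n/\alpha,\qquad H=\{j:|\xi_j|>C_4\sqrt\Lambda\}.
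\]
Since $\sigma/m\ge\epsilon^{10}$, we have $\log(em/\sigma)\le11\Lambda$. As $\alpha$ is large, Lemma \ref{le:events}(c) applies to all sets of size at most $2\sigma$. By the exponential bound in Lemma \ref{le:events}(a), a large absolute constant $C_4$ ensures
\begin{equation}\label{eq:heavy}
|H|\le\sigma,\qquad\sum_{j\in H}|\xi_j|^4\le m\epsilon^4 .
\end{equation}
The following lemma holds for either block. It shows that a few large entries of $Ah$ enter the next error only linearly.

\begin{lemma}\label{le:spikes}
Let $h$ be an error vector with $\|h\|\le1/2$, and let $|S|\le\sigma$. Then $\|(Ah)_S\|\lesssim\sqrt n\|h\|$ and, in the notation \eqref{eq:qwr},
\[
\|w\|+\frac{\|r\|}{\sqrt m}\lesssim N_{S^c}(h)\|h\|+\sqrt{\Lambda/n}\,\|(Ah)_S\|+\epsilon^2 .
\]
\end{lemma}
\begin{IEEEproof}
The first bound follows from Lemma \ref{le:events}(a). Let $u=Ah$ and $S_1=\{j\in S:|u_j|>2|\xi_j|\}$. On $S_1$ we have $q_j/|a_j^*x|\le|u_j|$. By Lemma \ref{le:events}(c), there is $v\in\HH^n$ with
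\[
a_j^*v=q_j/\overline{a_j^*x}\ \text{ on }S_1,\qquad a_j^*v=0\ \text{ on }(S\cup H)\setminus S_1,\qquad\|v\|\lesssim\|u_S\|/\sqrt n\lesssim\|h\| .
\]
We estimate $q-B_xv$. It vanishes on $S_1$. On $S\setminus S_1$ its entries are $q_j\le\min(|\xi_j||u_j|,2|\xi_j|^2)$. By \eqref{eq:heavy}, this part has norm $\lesssim\sqrt\Lambda\|u_S\|+\sqrt m\epsilon^2$. On $S^c$ write it as $q-B_hv-B_zv$. The first two terms have norm $\lesssim\sqrt mN_{S^c}(h)\|h\|$ by \eqref{eq:product}. The third vanishes on $H$, so it has norm $\lesssim\sqrt{m\Lambda}\|v\|$.

Finally, $\|r\|\le\|q-B_xv\|$, and $w=B_x^\dagger B_xv+B_x^\dagger(q-B_xv)$ has norm at most $\|v\|+C\|q-B_xv\|/\sqrt m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:two}]
Let $M=B_z^\top B_z$ be formed from the first block, so that $\|M^\dagger\|\lesssim1/m$. For a set $J$ of its rows, let $V_J$ be the complex span of $z$ and $M^\dagger W_J$. This space has dimension at most $2|J|+1$ and is independent of $\tilde A$. There are at most $(em/s)^{3s}$ pairs $J,J'$ with $|J|=2s$ and $|J'|=s$. The Gaussian matrix bound with $t^2=28s\log(em/s)$ therefore shows that, with high probability,
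\begin{equation}\label{eq:cross}
\|\tilde A_{J'}v\|\lesssim\sqrt{s\log(em/s)}\,\|v\|\qquad\text{for all }s\le m/2,\ |J|\le2s,\ |J'|=s,\ v\in V_J .
\end{equation}
The rest of the proof is deterministic. Let $h=\err(x)$, $\epsilon=\|h\|$ and $s=\lfloor\sigma\rfloor+1$. We may assume $x=z+h$. Since $n\le s\alpha/\epsilon^2$, Lemma \ref{le:events}(a) gives
\begin{equation}\label{eq:AJ}
\|A_J\|\lesssim\sqrt{s\alpha}/\epsilon\qquad\text{for }|J|\le s .
\end{equation}

\emph{Step 1: the first block.} Let $S$ index the $s-1$ entries of $Ah$ of largest modulus. By \eqref{eq:AJ}, all other entries are $\lesssim\sqrt\alpha$, so $N_{S^c}(h)\lesssim1$. Lemma \ref{le:spikes} gives
\begin{equation}\label{eq:first}
\|w\|+\|r\|/\sqrt m\lesssim\epsilon\sqrt\Lambda .
\end{equation}

\emph{Step 2: the structure of $w$.} We have $B_zw=q-B_hw-r$, and the normal equations give $B_z^\top r=-B_h^\top r$. Hence
\[
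Mw=PA^*f,\qquad f=\xi\circ(q-B_hw)+Ah\circ r .
\]
By Cauchy-Schwarz and \eqref{eq:first}, $\|f_{H^c}\|_1\lesssim m\epsilon^2\Lambda$. Sort $H^c$ by decreasing $|f_j|$, cut it into consecutive groups $J_1,J_2,\ldots$ of size $s$ (the last may be smaller), and add $H$ to $J_1$. Then $|J_i|\le2s$ and $\sum_{i\ge2}\|f_{J_i}\|\le\|f_{H^c}\|_1/\sqrt s$.

Put $w_i=M^\dagger PA_{J_i}^*f_{J_i}\in V_{J_i}$. By \eqref{eq:AJ}, $\sum_{i\ge2}\|w_i\|\lesssim\sqrt\alpha\,\epsilon\Lambda$. Since
\[
\sum_iw_i=M^\dagger Mw=w-\mathrm i\im(z^*w)z,
\]
the same bound holds for $\|w_1\|$. Every $V_J$ contains $z$. So, by \eqref{eq:align}, the new error $\tilde h=\err(z+w)$ is a sum of vectors from the spaces $V_{J_i}$ whose norms add up to at most $C\sqrt\alpha\,\epsilon\Lambda$. Now \eqref{eq:cross} yields
\begin{equation}\label{eq:flat}
\|\tilde A_{J'}\tilde h\|\lesssim\sqrt{s\alpha}\,\epsilon\Lambda^{3/2}\qquad\text{whenever }|J'|=s .
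\end{equation}

\emph{Step 3: the second block.} Let $\tilde S$ index the $s-1$ entries of $\tilde A\tilde h$ of largest modulus. By \eqref{eq:first} and \eqref{eq:flat}, $\|\tilde h\|\lesssim\epsilon\sqrt\Lambda$ and, with respect to $\tilde A$, $N_{\tilde S^c}(\tilde h)\lesssim\epsilon\Lambda^{3/2}$. Either $\tilde S$ is empty or $s\le2\sigma$. In both cases \eqref{eq:flat} gives $\|(\tilde A\tilde h)_{\tilde S}\|\lesssim\sqrt n\,\epsilon^2\Lambda^{3/2}$. Lemma \ref{le:spikes}, applied to $\tilde A$ and $\tilde h$ with the same $\epsilon$, shows that $\dist(G_2(G_1(x)),z)\lesssim\epsilon^2\Lambda^2$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{WF} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi, ``Phase retrieval via Wirtinger flow: theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{TWF} Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, vol.~70, 2017.
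\bibitem{GX} B.~Gao and Z.~Xu, ``Phaseless recovery using Gauss-Newton method,'' arXiv:1606.08135, 2016.
\bibitem{Huang} M.~Huang, ``Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval,'' arXiv:2406.09903, 2024.
\bibitem{HW} M.~Huang and T.~Wang, ``The Gauss-Newton method for phase retrieval from coded diffraction patterns,'' arXiv:2610.18021, 2026.
\bibitem{RISRO} Y.~Luo, W.~Huang, X.~Li and A.~R. Zhang, ``Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence,'' arXiv:2011.08360, 2020.
\bibitem{WCXY} X.~Wu, J.-F. Cai, Z.~Xu and Z.~Yang, ``Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery,'' arXiv:2611.01542, 2026.
\bibitem{DR} J.~C. Duchi and F.~Ruan, ``Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval,'' \emph{Inf. Inference}, vol.~8, 2019.
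\bibitem{EK} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim and B.~Yu, ``On robust regression with high-dimensional predictors,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110, 2013.
\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol.~20, 2020.
\bibitem{Zhang} T.~Zhang, ``Phase retrieval using alternating minimization in a batch setting,'' arXiv:1706.08167, 2017.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{CRT} E.~J. Cand\`es, J.~Romberg and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, 2006.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018; and ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, Corollary 5.35.
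\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
\end{thebibliography}
\end{document}
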